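# Rating Many Players at Once in the Multi-Dimensional Elo System

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamilton, Kalenkova and Roughan showed that a cone condition decides whether one new player has a bounded, unique maximum likelihood rating in the multi-dimensional Elo (mElo) system, when all other ratings are fixed. We treat any number of new players, who may play each other, so that the log-likelihood is no longer concave. For every dataset and every dimension, maximum likelihood gives only finitely many vectors of win probabilities on the pairs that have met, even if the ratings diverge. On any fixed network it gives exactly one, for all but a vanishing fraction of the win counts. A group has bounded maximum likelihood ratings, now and after any rematches, if and only if each member satisfies the cone condition against the rated players. The likelihood then has finitely many stationary points. For a single given dataset, deciding boundedness or uniqueness is $\forall\mathbb R$-hard. We also answer a question of those authors by constructing datasets with a unique estimator that their test rejects.

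**Keywords:** rating; maximum likelihood; matrix completion; functional transcendence

## 1. Introduction

The Elo system describes each player by one number, so it cannot represent cycles such as rock–paper–scissors. The mElo system [2] represents them by using vectors in $\mathbb R^{2k}$. Before trusting either system, one would like to know that the data determine a maximum likelihood estimator (MLE).

For Elo, the MLE exists and is unique up to translation exactly when the network of wins is strongly connected [3,4]. For mElo, Hamilton, Kalenkova and Roughan [1, Theorem 2] settled the case of one new player whose opponents have fixed ratings. Their proof relies on concavity, which is lost when two unrated players meet.

This paper asks what remains of their theorem when many players are rated together. Our contributions, valid for every $k\ge1$, are as follows.

1. Every dataset has finitely many optimal vectors of fitted probabilities on the pairs that have met. On a fixed network there is just one, for all but a vanishing fraction of the counts (Theorem 1).
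2. We extend the cone criterion to any number of new players. It is necessary and sufficient for the MLEs to form a non-empty bounded set after any rematches, and it forces the stationary points to be finite in number (Theorem 2). The case of one player is [1, Theorem 2].
3. We give the corresponding criterion when nobody is rated in advance (Theorem 3).
4. We show that the question for one given dataset is $\forall\mathbb R$-hard, and we settle the open problem in [1, Section 7.1] (Theorem 4).

## 2. Background

Let $\Omega$ be the block diagonal matrix with $k$ blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and put $\omega(x,y)=x^\top\Omega y$. Player $i$ has a rating $c_i\in\mathbb R^{2k}$ and beats Player $j$ with probability $\sigma(A_{ij})$. Here $\sigma$ is the logistic function and $A_{ij}=\omega(c_i,c_j)$ is the *advantage matrix*. Linear maps that preserve $\omega$ are called *symplectic*.

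The $m$ players consist of a possibly empty set $\Gamma$ with fixed ratings, and a non-empty set $\Delta$ of *newcomers* with unknown ratings $C$. We discard games within $\Gamma$ and assume that some game remains.

A *dataset* records the number $w_{ij}$ of wins of $i$ over $j$. Its *network* has an arc $i\to j$ when $w_{ij}>0$. A pair has *split* if both arcs are present, and is *level* if $w_{ij}=w_{ji}$. A *rematch* is a further game, with either result, between players who have already met. In the proofs we allow non-negative real counts.

With $\phi(t)=\log(1+e^{-t})$, an MLE is a minimiser of the loss

$$L(C)=\sum_{i,j}w_{ij}\,\phi(\omega(c_i,c_j)).$$

Let $E$ be the set of pairs that have met, each written in one order $e=(i,j)$. Then $L=G\circ F$, where

$$F(C)=\big(\omega(c_i,c_j)\big)_{(i,j)\in E},\qquad G(f)=\sum_{e=(i,j)\in E}\big[w_{ij}\phi(f_e)+w_{ji}\phi(-f_e)\big].$$

Terms with zero count are omitted. The function $G$ extends continuously to a map $[-\infty,\infty]^E\to[0,\infty]$.

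### 2.1. Earlier Work

Rating one newcomer is a logistic regression, and the cone condition of [1] is the overlap condition of Silvapulle [5] and Albert and Anderson [6]. Sablica, Hornik and Rusch [7] recently extended that theory to a broad class of categorical models, again with concave log-likelihoods. Statistical guarantees for low-rank logistic models, such as [8,9], concern estimators with norm constraints and data drawn from the model.

Completion theory [10–12] studies when exact entries determine a generic low-rank matrix. It does not say how many choices of those entries can maximise a likelihood. Gillis and Glineur [13] noted that a low-rank fit with missing data can fail to exist, with one factor growing while another shrinks. We use this mechanism in Section 4.

Several other ideas below are also borrowed. Obtaining uniqueness from differentiability of an optimal value is classical; see [14] for related statistical results. Transcendence theory was applied to likelihood equations in [15]. We also recall Ax's theorem being used to exclude curves of modes of Gaussian mixtures, and do not claim that general strategy as ours. Section 6 adapts the geometric arithmetic of von Staudt, familiar from Mnëv's universality theorem [21].

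### 2.2. Results That We Use

A set is *definable* if it is described by a first-order formula over the reals using $+,\times,<,\exp$ and real constants. We need the following results, together with standard facts on real algebraic sets [19].

**O-minimality** [17,18]. A definable set is a finite union of connected real-analytic submanifolds. In a definable family of sets, the finite members have bounded size.

**Ax's theorem** [16, Theorem 3]. Let $u_1,\dots,u_s$, with $s\ge1$, be real-analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(u_1,\dots,u_s,e^{u_1},\dots,e^{u_s})\ge s+1.$$

**Homogeneous equations** [20]. Deciding whether a family of homogeneous integer polynomials has a non-zero common real root is $\exists\mathbb R$-complete. The complementary problem is therefore $\forall\mathbb R$-complete, and in particular coNP-hard.

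## 3. Finitely Many Fits

Estimation involves two tasks: fitting the pairs that have met, and recovering ratings from the fitted values. In this section we show that the first task always has finitely many answers.

**Definition 1.** Let $S$ be the closure of the image of $F$ in $[-\infty,\infty]^E$. An *optimal fit* is a minimiser of $G$ on $S$.

The optimal fits are the limits of $F(C)$ along minimising sequences for $L$. An infinite coordinate represents a fitted probability of $0$ or $1$. The MLEs are precisely the solutions of $F(C)=f$ with $f$ an optimal fit.

**Theorem 1.** *There is a number $K=K(k,m)$ such that the following hold for any $\Gamma$, $\Delta$ and fixed ratings.*

*(a) Every dataset has at least one and at most $K$ optimal fits.*

*(b) For every dataset, $F$ takes at most $K$ values on the stationary points of $L$.*

*(c) Fix a network, and draw the counts of its arcs independently and uniformly from $\{1,\dots,H\}$. The optimal fit is unique with probability at least $1-K/H$.*

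*(d) Fix $E$, and let each pair in $E$ play a prescribed number of games, at least $n$. Suppose that all results are independent and that each pair has a win probability in $[\delta,1-\delta]$, with $\delta>0$. The optimal fit is unique with probability at least $1-K/\sqrt{n\delta}$.*

**Remark:** The probabilities in (d) need not come from an mElo model. The proof uses only that $F$ is polynomial, so the theorem also covers the formulation in [2] with an additional scalar rating.

We first rule out curves of fits. Let $\mathcal M$ be the fraction field of the real-analytic functions on an open interval. By a *derivation* we mean any $\mathbb R$-linear map $\partial:\mathcal M\to\mathcal M$ satisfying the product rule. It obeys the chain rule for rational functions, but not necessarily for $\exp$. In characteristic zero, derivations of a subfield extend to $\mathcal M$, and their values on a transcendence basis can be chosen freely.

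**Lemma 1.** *Let $f(t)$ be an analytic curve in $\mathbb R^E$, and put $g(t)=\nabla G(f(t))$. If $\sum_e g_e\,\partial f_e=0$ for every derivation $\partial$, then $f$ is constant.*

**Proof.** Suppose not. Modulo constants, the functions $f_e$ generate a free abelian group of rank $s\ge1$. Choose functions $u_1,\dots,u_s$ representing a basis. Then $f=\beta+Bu$, where $\beta$ is constant and $B$ is an integer matrix of rank $s$. Put $v_a=e^{u_a}$ and $\eta=B^\top g$. The hypothesis becomes

$$\sum_{a=1}^s\eta_a\,\partial u_a=0\quad\text{for every derivation }\partial. \tag{1}$$

Let $q=\operatorname{trdeg}_{\mathbb R}\mathbb R(u)$, and order the $u_a$ so that $u_1,\dots,u_q$ is a transcendence basis. For $a\le q$, take the derivation of $\mathbb R(u)$ sending $u_a$ to $1$ and the other basis elements to $0$, and extend it to $\mathcal M$. Equation (1) then expresses $\eta_a$ as an $\mathbb R(u)$-linear combination of $\eta_{q+1},\dots,\eta_s$. Hence

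$$\operatorname{trdeg}_{\mathbb R}\mathbb R(u,\eta)\le q+(s-q)=s. \tag{2}$$

For $e=(i,j)$, put $n_e=w_{ij}+w_{ji}>0$. We have

$$g_e=n_e\frac{y_e}{1+y_e}-w_{ij},\qquad y_e=\exp(\beta_e)\prod_a v_a^{B_{ea}}.$$

These expressions are rational in $v$. Every derivation therefore satisfies

$$\partial\eta=B^\top\Lambda B\,\big(\partial v_a/v_a\big)_{a\le s},\qquad \Lambda=\operatorname{diag}\big(n_e\sigma'(f_e)\big).$$

The matrix $B^\top\Lambda B$ is positive definite at every $t$, so it is invertible over $\mathcal M$. Thus every derivation that kills $\eta$ also kills $v$. It follows that each $v_a$ is algebraic over $\mathbb R(\eta)$. By (2), $\operatorname{trdeg}_{\mathbb R}\mathbb R(u,v)\le s$, contradicting Ax's theorem. $\square$

**Proof of Theorem 1.** The sets in (a) and (b) form definable families, with the counts and fixed ratings as parameters. Infinite coordinates can be encoded by applying $\sigma$. There are finitely many choices of $\Gamma$ and $E$, so finiteness will imply a uniform bound.

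*Part (b).* Let $C(t)$ be an analytic curve of stationary points, and put $f=F(C)$. Since $F$ is polynomial, every derivation satisfies

$$g^\top\partial f=g^\top DF(C)\,\partial C=\nabla L(C)^\top\partial C=0.$$

By Lemma 1, $f$ is constant. The stationary set is a finite union of connected analytic manifolds, and $F$ is therefore constant on each of them.

*Part (a).* An optimal fit exists by compactness. Fix which coordinates equal $+\infty$ and which equal $-\infty$. By the Tarski–Seidenberg theorem, the finite coordinates of the points of $S$ with this pattern form a semialgebraic set $S'$. Optimal fits with this pattern minimise over $S'$ the corresponding part of $G$, which we again call $G$. By o-minimality, it is enough to show that every analytic curve $f(t)$ of such minimisers is constant.

Let $V$ be the real Zariski closure of the curve. It is irreducible, because analytic functions on an interval form an integral domain. A polynomial that does not vanish on $V$ has isolated zeros along the curve. We can therefore choose $t_0$ so that $f(t_0)$ is a non-singular point of $V$, and so that each polynomial in a description of $S'$ either vanishes on $V$ or is non-zero at $f(t_0)$.

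The signs of those polynomials are constant on $V$ near $f(t_0)$, so this part of $V$ lies in $S'$. By non-singularity, $V$ is locally cut out by polynomials $p_1,\dots,p_r$ that vanish on $V$ and have independent gradients. For $t$ near $t_0$, the point $f(t)$ is a local minimiser on $V$. Lagrange multipliers give

$$g(t)=\sum_a\lambda_a(t)\nabla p_a(f(t)),$$

and the $\lambda_a$ are analytic because the gradients are independent. Hence $g^\top\partial f=\sum_a\lambda_a\,\partial(p_a(f))=0$ for every derivation. By Lemma 1, $f$ is constant near $t_0$, and therefore everywhere.

*Parts (c) and (d).* Choose a pair $e=(i,j)$ and fix the counts of all other pairs. For (c), orient $e$ along an arc, fix $w_{ji}$, and let $w_{ij}=t>0$. For (d), let $(w_{ij},w_{ji})=(t,n_e-t)$ with $0<t<n_e$.

For each $f\in S$ of finite loss, $G(f)$ is affine in $t$. Its slope is $\phi(f_e)$ in the first case and $\phi(f_e)-\phi(-f_e)=-f_e$ in the second. Either slope determines $f_e$. The minimum of $G$ over $S$ is concave in $t$. Wherever it is differentiable, all optimal fits have the same slope, and hence the same $f_e$.

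The exceptional values of $t$ form a countable set, definable uniformly in the parameters. By o-minimality this set is finite, with size bounded in terms of $k$ and $m$. In (d), we add the two endpoints to it.

Each value of $t$ has probability at most $1/H$ in (c). In (d) it has probability $O(1/\sqrt{n\delta})$, by the standard bound on binomial probabilities. Two distinct optimal fits differ at some pair, so a union bound over $E$ completes the proof. $\square$

The proof rests on a count of dimensions. A point of a variety in $\mathbb R^s$, together with a normal vector there, has $s$ degrees of freedom. The logistic gradient is such a normal vector, and it determines the exponentials $v_a$ algebraically. Ax's theorem says that a moving point and its exponentials need at least $s+1$.

### 3.1. Testing a Fitted Solution

Theorem 1 reduces uniqueness to a question of exact matrix completion. The following tests make use of the games between newcomers.

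**Corollary 1.** *Let $\hat C$ be an MLE.*

*(a) It is isolated among the MLEs if and only if it is an isolated solution of $F(C)=F(\hat C)$. This holds if the gradients of $\omega(c_i,c_j)$ at $\hat C$, over all arcs $i\to j$, generate $\mathbb R^{2k|\Delta|}$ as a convex cone.*

*(b) Suppose that the optimal fit is unique. Suppose also that the newcomers can be ordered so that, for each one, the ratings of its opponents among $\Gamma$ and the earlier newcomers span $\mathbb R^{2k}$ at $\hat C$. Then $\hat C$ is the only MLE.*

**Proof.** Every solution of $F(C)=F(\hat C)$ is an MLE. By Theorem 1(a) and continuity, every MLE near $\hat C$ is such a solution. The gradient condition makes $F$ an immersion at $\hat C$, and so locally injective. This proves (a). In (b), every MLE solves the same equations, which determine the ratings one at a time. $\square$

## 4. Comparability of a Group

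We now turn to existence. The next definition extends [1, Definition 1] to a group.

**Definition 2.** The set $\Delta$ is *comparable* to $\Gamma$ if the MLEs form a non-empty bounded set. A newcomer $i$ satisfies the *cone condition* if $\mathbb R^{2k}$ is the convex cone generated by

$$\mathcal A_i=\{\Omega c_g:g\in\Gamma,\ w_{ig}>0\}\cup\{-\Omega c_g:g\in\Gamma,\ w_{gi}>0\}.$$

By separation, the cone condition is equivalent to $Q_i=\{0\}$, where

$$Q_i=\{v:a^\top v\ge0\text{ for all }a\in\mathcal A_i\}.$$

Below, "any rematches" and "any further games" include the case of none.

**Theorem 2.** *For any number of newcomers, the following are equivalent.*

*(a) Every newcomer satisfies the cone condition.*

*(b) Every sublevel set of $L$ is bounded.*

*(c) After any rematches, $\Delta$ is comparable to $\Gamma$.*

*(d) After any further games, $L$ has a minimiser and only finitely many stationary points.*

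*When these hold, the MLE is unique for all but a fraction $K/H$ of the choices of counts in $\{1,\dots,H\}$ on the network. It is unique after any rematches if and only if no two newcomers have met.*

*If no two newcomers have met, (a) is also equivalent to comparability for the given dataset.*

**Remark:** With one newcomer, the last two assertions give [1, Theorem 2]. Condition (a) can be checked by linear programming.

**Proof.** Assume (a). By compactness of the unit sphere, there is $\gamma>0$ with $\max_{a\in\mathcal A_i}(-a^\top c)\ge\gamma|c|$ for all $i$ and $c$. Since $\phi(t)\ge\max(0,-t)$, (b) follows. Conversely, suppose $0\ne v\in Q_i$. Then $L$ is non-increasing along the ray

$$c_i=tv,\qquad c_j=0\quad(j\in\Delta\setminus\{i\}), \tag{3}$$

so (b) fails.

Condition (a) survives further games, so it always provides a minimiser. It also makes $F$ injective, since each $\mathcal A_i$ spans. Theorem 1(b) now gives (d), and Theorem 1(c) gives the fraction $K/H$. Clearly (d) implies (c).

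To show that (c) implies (a), suppose again that $0\ne v\in Q_i$. Call a pair that has met *exceptional* if it is $\{i,g\}$ with $g\in\Gamma$ and $\omega(v,c_g)\ne0$. All games of such a pair were won by the side that $v$ favours. Use rematches to level every other pair in $E$.

Along (3), each level pair has its least possible loss, and the loss of each exceptional pair tends to zero. If there is no exceptional pair, the whole ray consists of MLEs. Otherwise the infimum of $L$ is not attained, because $\phi>0$. In both cases (c) fails.

Suppose that no two newcomers have met. Then $L$ is a sum of convex functions of the individual ratings. Under (a) these are strictly convex, so the MLE is unique. If $0\ne v\in Q_i$, adding $tv$ to $c_i$ with $t>0$ never increases $L$, so $\Delta$ is not comparable.

Finally, suppose that newcomers $i$ and $j$ have met. Level every pair in $E$ involving $\Gamma$. Then $L(-C)=L(C)$, so a unique MLE would have to be $0$. Fix $C$ with $\omega(c_i,c_j)>0$. Each further win of $i$ over $j$ preserves the symmetry and lowers $L(C)-L(0)$ by a fixed positive amount. After enough such wins, $0$ is not an MLE. $\square$

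Thus games between newcomers can never secure comparability against future results. The proof used exactly level scores, but the failure is not confined to such coincidences.

**Proposition 1.** *Suppose that some newcomer fails the cone condition. Then there is a network containing the given one, and a non-empty open cone of positive counts on it, for which $\Delta$ is not comparable to $\Gamma$.*

Such a cone contains integer counts exceeding the present ones, so it can be reached by playing further games.

**Proof.** First suppose that the ratings of $\Gamma$ do not span. Choose $v\ne0$ with $\omega(v,c_g)=0$ for all $g\in\Gamma$. The symplectic maps $x\mapsto x+t\,\omega(v,x)v$ fix those ratings. They move any MLE without bound, unless $\omega(v,c_j)=0$ for every player. In that case, adding $tv$ to one newcomer leaves $L$ unchanged. So $\Delta$ is never comparable.

Now suppose that they span and that $Q_i\ne\{0\}$. Choose $0\ne v\in Q_i$ for which $Z=\{g\in\Gamma:\omega(v,c_g)=0\}$ is maximal. Then $Z\ne\Gamma$, and

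$$\{x:\omega(x,c_g)=0\text{ for all }g\in Z\}=\mathbb Rv. \tag{4}$$

Indeed, given an independent $x$ in this space, we could move $v$ along $x$ or $-x$ until a further product first vanished. This would contradict maximality.

Choose $z$ with $\omega(v,z)=-1$. Let $j$ range over $\Delta\setminus\{i\}$, and define three losses.

- The loss $\ell$ gives weight $1$ to $i\to g$ when $\omega(v,c_g)\ge0$, and weight $1$ to $g\to i$ when $\omega(v,c_g)\le0$. It gives weights $\sigma(1)$ and $\sigma(-1)$ to each $i\to j$ and $j\to i$, respectively.
- The loss $h(c_j)$ gives weights $\sigma(\omega(z,c_g))$ and $\sigma(-\omega(z,c_g))$ to $j\to g$ and $g\to j$, for every $g\in\Gamma$. It is strictly convex, has bounded sublevel sets, and is minimised at $z$.
- The loss $\rho$ gives weight $1$ to every arc within $\Delta\setminus\{i\}$.

Together these use every arc of the original network. Consider counts that lie, arc by arc, within a factor $1\pm1/M$ of those of

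$$M^2\ell+M\sum_jh(c_j)+\rho.$$

We show that for large $M$ none of these has an MLE. Their positive multiples then contain the required cone. Suppose instead that such counts have a minimiser $C$, along a sequence $M\to\infty$.

Let $R$ be the loss of the games not involving $i$. Replace $c_i$ by $c_i+sv$, and each $c_j$ by $-\omega(c_i,c_j)z/s$. The losses of $i$ against $\Gamma$ do not increase. As $s\to\infty$, the advantages of $i$ over the other newcomers tend to their original values. Minimality therefore gives $R(C)\le R(0)=O(M)$. So the $c_j$ are bounded, and we may assume that $c_j\to\bar c_j$.

Along $c_i=sv$, $c_j=-z/s$, every pair in $\ell$ approaches its own least loss. Comparing $C$ with these ratings gives

$$(1-1/M)M^2\ell(C)\le(1+1/M)M^2\inf\ell+O(M).$$

Thus $\ell(C)\to\inf\ell$, and each pair term tends to its infimum. In particular, $\omega(c_i,c_j)\to1$, and $\omega(c_i,c_g)\to0$ for $g\in Z$. For $g\notin Z$, the product $\omega(c_i,c_g)$ diverges with the sign of $\omega(v,c_g)$.

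By (4), $c_i=tv+o(1)$ with $t\to+\infty$. It follows that $t\,\omega(v,c_j)\to1$. Hence $\omega(v,c_j)>0$ for large $M$, while $\omega(v,\bar c_j)=0$ and so $\bar c_j\ne z$.

Let $W_j$ be the derivative of the loss of the pair $(i,j)$ with respect to $A_{ij}$. Stationarity in $c_j$, in the direction $c_j-z$, gives

$$0=W_j\,(1+t+o(1))+M\big(\nabla h(\bar c_j)^\top(\bar c_j-z)+o(1)\big).$$

The last term is positive by strict convexity, so $W_j<0$. Now differentiate $L$ in $c_i$ in the direction $v$. The other newcomers contribute $\sum_jW_j\,\omega(v,c_j)\le0$. The players in $Z$ contribute zero, and those in $\Gamma\setminus Z$ contribute a negative amount. This contradicts stationarity. $\square$

## 5. Rating the Whole Population

When $\Gamma$ is empty, ratings are determined at best up to a symplectic map. In this section an MLE therefore means an advantage matrix. These matrices form the closed set of skew-symmetric matrices of rank at most $2k$.

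**Theorem 3.** *Let $\Gamma=\emptyset$. The MLEs form a non-empty bounded set after any rematches if and only if every pair has split. In that case there are finitely many MLEs, and just one for all but a fraction $K/H$ of the choices of counts in $\{1,\dots,H\}$. The MLE is unique after any rematches if and only if, in addition, $m\le2k+1$.*

**Proof.** If every pair has split, the loss tends to infinity with $A$, and every optimal fit is an advantage matrix. Theorem 1 then applies. If also $m\le2k+1$, the rank constraint is vacuous, and strict convexity gives uniqueness.

Suppose that $j$ has never beaten $i$. Level every other pair in $E$. Consider the rank-two matrices with $A_{ij}=-A_{ji}=t>0$ and all other entries zero. If $i$ and $j$ have not met, all of them are MLEs. If they have met, these matrices approach the infimum as $t\to\infty$, and it is not attained.

Finally, let $m\ge2k+2$ and suppose that every pair has split. Choose $k+1$ disjoint couples. By rematches, bring the score within each couple to $2n:n$ and every other score to $n:n$, for some large $n$.

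The loss is unchanged if we permute the couples, negate both ratings in a couple, or negate the rating of any other player. A unique MLE would share these symmetries. It would then have one common advantage $a$ within the couples and zeros elsewhere. The rank constraint forces $a=0$. But the zero matrix is not optimal, since giving one couple the advantage $\log2$ lowers the loss. $\square$

### 5.1. An Example

Take the last dataset of the proof with $m=2k+2$ and $n=1$. For $k=1$ it has four players, two disjoint $2:1$ scores and four $1:1$ scores. It has more than one MLE, but only finitely many.

Algorithm 1 of [1] is proposed there as a sufficient test for uniqueness. It fits a clique of $2k+1$ players and then adds comparable players one at a time. Here any $2k+1$ players can be fitted exactly, and their ratings span because they include $k$ couples. The remaining player has split with all of them, so the algorithm accepts. The test is therefore not sufficient as stated.

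The example also shows that Theorem 1 depends on the choice of loss. The observed log-odds form the matrix $(\log2)\Omega'$, where $\Omega'$ has $k+1$ blocks. Let $\Pi$ be the orthogonal projection onto any $\Omega'$-invariant subspace of dimension $2k$. Then $(\log2)\Omega'\Pi$ is a best rank-$2k$ approximation in least squares. Least squares thus gives a continuum of fits.

## 6. Deciding a Single Dataset

Theorems 2 and 3 characterise guarantees that survive rematches. A particular dataset may have a unique MLE without such a guarantee, and we now show that this is hard to recognise. We again take $\Gamma=\emptyset$.

**Theorem 4.** *Fix $k\ge1$. The following hold for datasets in which every pair that has met has split and has played at most five games.*

*(a) It is $\forall\mathbb R$-hard to distinguish datasets with exactly one MLE from those with an unbounded set of MLEs.*

*(b) There is an absolute constant $\delta>0$ such that, for infinitely many $m$, some dataset has a unique MLE, of rank $2k$, although $|E|\le(2k-\delta)m$. Algorithm 1 of [1] rejects these datasets.*

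**Proof.** Measure ratings in units of $\sqrt{\log2}$. To *prescribe* $\omega(c_i,c_j)=t$ for $t\in\{0,1,2\}$, record the score $2^t:1$. Reverse the players to prescribe $-t$. The pair's loss is uniquely minimised at the prescribed value. Thus, if the prescriptions have a common solution, their solutions give exactly the MLEs.

Begin with $2k$ players whose advantage matrix is prescribed to be $\Omega$. After a unique symplectic map, their ratings are the standard basis $e_1,\dots,e_{2k}$. Prescribe $0$ between every later player and $e_3,\dots,e_{2k}$, so that all later ratings lie in the first coordinate plane.

A *register* is a player with prescribed advantage $1$ over $e_2$. Its rating is $P_x=(1,x)$, and we say that it holds $x$. The player $e_1$ holds $0$. Since $\omega(P_x,P_y)=y-x$, we can copy a register or shift it by $\pm1$ or $\pm2$. We use copies to keep the inputs of each construction below distinct as players.

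Any rating $z$ defines an affine function $z(x)=\omega(z,P_x)=z_1x-z_2$. Given registers holding $x$ and $y$, the following prescriptions use new players $z,z'$ and a new register holding $u$.

- Prescribing $z(x)=0$, $z(y)=2$, $z(u)=1$ gives $u=\operatorname{mid}(x,y)=(x+y)/2$.
- Prescribing $z(x)=0$, $z(y)=1$, $z(u)=2$ gives $u=\operatorname{ref}(x,y)=2y-x$.
- Prescribing $z(0)=0$, $z(x)=1$, $\omega(z,z')=1$, $z'(y)=0$, $z'(u)=1$ gives $z=(1/x,0)$, $z'=(x/y,x)$ and $u=\operatorname{quo}(x,y)=y+y/x$.

The first two are solvable exactly when $x\ne y$, and the third exactly when $xy\ne0$. Their solutions are then unique. Combine them as follows:

$$x+y=\operatorname{ref}\big(0,\operatorname{mid}(x,y+2)\big)-2,\qquad -x=\operatorname{ref}(x,1)-2,$$

$$D(x,y):=\frac{1+y}{1+x}-1=\big(\operatorname{quo}(1+x,1+y)-2\big)+(-y),$$

$$xy=D(D(x,0),y)+(-x)+(-y).$$

When the inputs are $0$, every construction used in these operations is solvable, and each operation returns $0$.

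Let $q_1,\dots,q_r$ be integer polynomials in $x=(x_1,\dots,x_n)$ without constant terms. Introduce $n$ free registers, compute each $q_a$ with these operations, and prescribe advantage $0$ between each output and $e_1$. Using binary expansions, this takes polynomial time.

The solutions correspond bijectively to the common roots $x$ at which every construction is solvable. The origin is such a root. On any line through the origin, solvability fails at only finitely many points, since it requires only that certain rational functions, all defined and non-zero at the origin, be non-zero. Each $x_a=\omega(e_1,P_{x_a})$ is an entry of the rescaled advantage matrix.

For (a), take the $q_a$ to be homogeneous. If their only common root is $0$, the MLE is unique. Otherwise they have a line of roots, and the MLEs are unbounded. The claim follows from [20].

For (b), we count pairs. The first $2k$ players use $k(2k-1)$ pairs. Each free register adds $2k-1$, every other player adds $2k$, and the final prescriptions add $r$. Hence

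$$|E|=2km-k(2k+1)-n+r.$$

Take the single polynomial $x_1^2+\dots+x_n^2$, with $n\ge2$. The MLE is unique, and $m=2k+O(n)$ with an absolute implied constant. This gives $|E|\le(2k-\delta)m$.

Algorithm 1 needs a clique of $2k+1$ players, and at least $2k$ earlier opponents for each added player. It therefore needs at least $2km-k(2k+1)$ pairs, and rejects this dataset. $\square$

Part (b) answers the question in [1, Section 7.1]. It also shows that an MLE can be unique when there are fewer observed pairs than free parameters. Part (a) holds equally for Definition 2: fix the ratings of the first $2k$ players and let them be $\Gamma$.

## 7. Advice to the Practitioner

- When adding a group to an existing rating list, check the cone condition for each member using only games against rated players. If all pass, an MLE exists whatever is played later.
- Expect that distinct MLEs are possible once newcomers meet. Under the cone condition there are finitely many, and every local optimum is strict.
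- Apply spanning tests to a jointly fitted MLE, as in Corollary 1. A test based on sequential fits can give the wrong answer in either direction.
- If ratings diverge during exact fitting, inspect the probabilities on the pairs that have met. Their optimal limiting values still form a finite set.

## 8. Conclusions and Future Work

The cone criterion extends from one newcomer to any number, provided that comparability is required to survive rematches. Uniqueness becomes finiteness for all counts, together with uniqueness for most counts. For the fitted probabilities on observed pairs, these two conclusions need no condition on the network.

Three questions remain. We have not shown that the cone condition is necessary when the counts may vary but no new arc may be added. Our proof gives no useful numerical value for $K(k,m)$, so the probability bounds are informative only when the counts are large relative to a fixed population. Finally, Lemma 1 uses the exponential form of the logistic function, and we do not know whether it holds for the probit model.
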